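# Minimax risk in symmetric norms for sparse vectors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A normal mean in $\mathbb R^n$ is known to have at most $m$ nonzero entries, with $m/n\to0$. The loss is an arbitrary norm invariant under permutations and sign changes. We find the minimax risk up to a factor $1+o(1)$, uniformly in the norm, and show that soft thresholding attains it. More strongly, for every estimator there is one soft threshold rule whose maximum risk is at most $1+o(1)$ times as large in all such norms at once. Not knowing the norm costs asymptotically a factor of exactly 2. For fixed $p>0$ and $q\to\infty$, we also find the sharp asymptotics of the minimax expected $\ell_q$ error in strong and weak $\ell_p$ balls whose normalized radius tends to zero and whose unnormalized radius tends to infinity.

**Contents:** 1. Introduction. 2. Minimax risk in symmetric norms. 3. Proofs. References.

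## 1. Introduction

Thresholding is the standard way to estimate a sparse vector in Gaussian noise, and its main theoretical support is sharp asymptotic minimaxity. For $m$ nonzero entries out of $n$, soft and hard thresholding near the level $\sqrt{2\log(n/m)}$ attain the minimax quadratic risk up to a factor $1+o(1)$. This theory was developed for $\ell_q$ losses and $\ell_p$ balls by Donoho, Johnstone, Hoch and Stern (1992), Donoho and Johnstone (1994) and Johnstone (1994). Zhang (2012) extended it to all small balls by means of permutation priors. His approximation is uniform in the loss, as long as $q$ stays bounded.

Related work has obtained adaptation to unknown sparsity (Abramovich et al., 2006; Jiang and Zhang, 2013; Su and Candès, 2016) and second-order terms (Guo, Weng and Maleki, 2022). In these sharp results the loss is a sum over coordinates with a bounded exponent, so the Bayes problem can be solved one coordinate at a time.

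The results we know for wider families of norms hold only up to constant or logarithmic factors. Donoho, Johnstone, Kerkyacharian and Picard (1995) showed that one soft threshold rule is nearly minimax in many function space norms. Bellec, Lecué and Tsybakov (2018) gave lower bounds of the correct order for all $\ell_q$ norms, $1\le q\le\infty$. Ma and Wu (2015) found minimax rates for sparse matrices in all unitarily invariant norms. Neykov (2026) considered general symmetric norms as constraints, with Euclidean loss.

The uniformity in Zhang's theorem suggests a question. Is thresholding sharply minimax uniformly over *every* norm that respects the symmetries of the model? These norms include $\ell_q$ with $q$ growing with $n$, the average of the $k$ largest errors, and Lorentz and Orlicz norms.

For $m$-sparse vectors with $m$ known and $m/n\to0$, we show that the answer is yes for soft thresholding and no for hard thresholding. The correct level depends on the norm and can be far below the classical one. In fact, soft thresholding realizes, up to $1+o(1)$, every achievable compromise between maximum risks in different symmetric norms. The main difficulty is a lower bound for a loss with no additive structure. We turn the first-order condition for the best soft threshold into a prior, under which any gain on the nonzero coordinates is paid for on the zero coordinates.

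Section 2 states the results and Section 3 proves them.

We use the following notation. The numbers $|x|_{(1)}\ge|x|_{(2)}\ge\cdots$ are the ordered absolute entries of $x$, and $T_k(x)=k^{-1}\sum_{i\le k}|x|_{(i)}$. The subvector indexed by $S$ is $x_S$, and $\|x\|_q$ is the unnormalized $\ell_q$ norm. We write $y\approx y'$ if $y/y'\to1$. The letter $c$ denotes absolute constants and $c_r$ denotes constants depending only on $r$; their values may change. Functions of a real variable act on vectors coordinatewise.

## 2. Minimax risk in symmetric norms

We observe $X=\theta+Z$ with $Z\sim N(0,I_n)$. A norm $L$ on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. The maximum and minimax risks over $\Theta\subset\mathbb R^n$ are
$$
R_L(\Theta,\delta)=\sup_{\theta\in\Theta}E_\theta L(\delta(X)-\theta),\qquad
\mathscr R_L(\Theta)=\inf_\delta R_L(\Theta,\delta),
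$$
with the infimum over all Borel estimators. For $L=\|\cdot\|_q$ we write $R_q$ and $\mathscr R_q$. The soft threshold estimator is $s_\tau(x)=\operatorname{sgn}(x)(|x|-\tau)_+$.

### 2.1. $\ell_0$ balls

Let $\Theta_m$ be the set of vectors with at most $m\ge1$ nonzero entries. Put
$$
a_k=\sqrt{2\log(n/k)},\qquad b_j=\sqrt{2\log(m/j)},\qquad \lambda=a_m=\sqrt{2\log(n/m)}.
$$
Throughout, $\lambda\ge\lambda_0$ for a sufficiently large absolute constant $\lambda_0$. Define
$$
v_\tau=\big(\tau+b_1,\dots,\tau+b_m,\ (a_1-\tau)_+,\dots,(a_{n-m}-\tau)_+\big),\qquad
\rho_L=\min_{\tau\ge0}L(v_\tau),
\tag{2.1}
$$
and let $\tau_L$ be a minimizer. The two blocks of $v_\tau$ approximate the ordered errors of $s_\tau$ at large means and at zero means.

**Theorem 1.** *Let $\lambda\ge\lambda_0$. For every symmetric norm $L$ and every $1\le r<\infty$,*
$$
\Big(1-\frac{c\sqrt{\log\lambda}}{\lambda}\Big)\rho_L
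\le\mathscr R_L(\Theta_m)
\le\sup_{\theta\in\Theta_m}\Big\{E_\theta L^r\big(s_{\tau_L+2}(X)-\theta\big)\Big\}^{1/r}
\le\Big(1+\frac{c_r}{\lambda}\Big)\rho_L .
\tag{2.2}
$$
*The order $\sqrt{\log\lambda}/\lambda$ on the left cannot be reduced.*

Thus $\mathscr R_L(\Theta_m)\approx\rho_L$ as $m/n\to0$, uniformly in $L$, whether or not $m\to\infty$. For fixed $r\ge1$, the minimax risk under the loss $L^r$ is likewise approximately $\rho_L^r$. Three examples follow.

| Loss | Minimax risk, up to $1+o(1)$ | Threshold, up to $O(1)$ |
|---|---|---|
| $\ell_q$ norm, $q$ fixed | $m^{1/q}\lambda$ | $\lambda$ |
| $T_m$ | $\lambda/2$ | $\lambda/2$ |
| $\ell_\infty$ norm | $(a_1+b_1)/2$ | $(a_1-b_1)/2$ |

The first row, with $r=q$, is the classical result. In the last row, $a_1+b_1$ is asymptotically the boundary for exact support recovery (Butucea et al., 2018).

Hard thresholding does not share this optimality. At a level below $(1-\epsilon)a_1$ it retains the largest noise variable, and at a higher level it discards an entry of size $(1-2\epsilon)a_1$, in both cases with probability tending to one. Its maximum $\ell_\infty$ risk is therefore at least $(1-o(1))a_1$. This is twice the minimax risk when $\log m=o(\log n)$.

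### 2.2. All norms at once

An estimator might try to compromise between several norms. The next theorem shows that, to first order, the choice of a soft threshold level already covers all such compromises.

**Theorem 2.** *Let $\lambda\ge\lambda_0$. For every estimator $\delta$ there is a deterministic $\tau\ge0$ such that*
$$
R_L(\Theta_m,s_\tau)\le\Big(1+\frac{c\sqrt{\log\lambda}}{\lambda}\Big)R_L(\Theta_m,\delta)
\quad\text{for all symmetric norms }L .
\tag{2.3}
$$

Questions about simultaneous performance therefore reduce to questions about one number.

**Corollary 1.** *Let $m/n\to0$.*

*(i) We have*
$$
\inf_\delta\sup_L\frac{R_L(\Theta_m,\delta)}{\mathscr R_L(\Theta_m)}\to2,
$$
*where $L$ ranges over all symmetric norms. The limit is attained by $s_{\lambda+2}$.*

*(ii) If $R_2(\Theta_m,\delta)=O(\lambda\sqrt m)$, then*
$$
R_\infty(\Theta_m,\delta)\ge(1-o(1))\Big\{\sqrt{2\log(n/m)}+\sqrt{2\log m}\Big\}.
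$$

For $m\approx\sqrt n$, for example, every estimator with the optimal $\ell_2$ rate has maximum $\ell_\infty$ risk at least $\sqrt2-o(1)$ times that of the raw data $X$.

### 2.3. Strong and weak $\ell_p$ balls

We now return to $\ell_q$ norms and remove the bound on $q$. The risk is still the expected norm; we do not treat its $q$th moment when $q$ is unbounded. For $p>0$ and normalized radius $C$, put $\mu=n^{1/p}C$ and
$$
\Theta_{p,C}=\{\theta:\|\theta\|_p\le\mu\},\qquad
\Theta^*_{p,C}=\{\theta:|\theta|_{(k)}\le\mu k^{-1/p}\text{ for all }k\}.
$$
With $j$ and $k$ ranging over integers, define
$$
\psi_q(m,\mu)=\max_{1\le j\le m,\ 1\le k\le n/2}\
\frac{\mu\wedge\big\{\sqrt{2\log(m/j)}+\sqrt{2\log(n/k)}\big\}}{j^{-1/q}+k^{-1/q}} .
\tag{2.4}
$$

**Theorem 3.** *(i) If $m/n\to0$, then $\mathscr R_q(\Theta_m)\approx\psi_q(m,\infty)$ uniformly in $1\le q\le\infty$. If also $q=o(\lambda^2)$, then $\psi_q(m,\infty)\approx m^{1/q}\lambda$.*

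*(ii) Fix $p>0$. Let $C\to0$, $\mu\to\infty$ and $q\to\infty$, with $q=\infty$ allowed. Put $\lambda_C=\sqrt{2\log(1/C^p)}$ and $m=\lceil\mu^p/\lambda_C^p\rceil$. Then*
$$
\mathscr R_q(\Theta_{p,C})\approx\mathscr R_q(\Theta^*_{p,C})\approx\psi_q(m,\mu).
$$
*This risk is attained asymptotically by soft thresholding if $m\to\infty$. If $m$ is bounded, it is attained by*
$$
\delta(x)=\operatorname{sgn}(x)\min\{(|x|-\bar\psi-2)_+,\ \mu-\bar\psi\},\qquad \bar\psi=\psi_q(1,\mu).
\tag{2.5}
$$

The condition $q=o(\lambda^2)$ for the classical formula is necessary when $m=1$, because $\psi_q(1,\infty)\le\lambda/(1+n^{-1/q})$.

The clipping in (2.5) is also needed. For $q=\infty$ and $\mu\le a_1/2$, the minimax risk is approximately $\mu/2$. A soft or hard threshold below $a_1/2$ has risk at least $\mu-O(1)$ at zero. A higher one discards an entry of size $\mu-\sqrt\mu$ with probability tending to one. Hence the minimaxity of soft thresholding does not extend to all $\ell_p$ balls. We do not determine the minimax risk for $p>0$ in general symmetric norms.

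### 2.4. A lower bound from priors with random support

Let $\sigma>0$, and let $\beta$ and $\alpha$ be probability vectors on $\{1,\dots,m\}$ and $\{1,\dots,n-m\}$. Suppose that
$$
\sigma\Big\{\sum_j\beta_jT_j(\xi_S)+\sum_k\alpha_kT_k(\xi_{S^c})\Big\}\le L(\xi)
\quad\text{for all }\xi\in\mathbb R^n,\ |S|=m .
\tag{2.6}
$$

**Proposition 1.** *Let $L$ be a symmetric norm satisfying (2.6), let $\lambda\ge\lambda_0$, and put $D=\sqrt{6\log\lambda}$. Let $z_j$ and $x_k$ be integers with $0\le z_j\le(b_j-3D)_+$ and $0\le x_k\le(a_k-3D)_+$. With $H=\max_jz_j+\max_kx_k$,*
$$
\mathscr R_L\big(\Theta_m\cap[0,H]^n\big)\ge\sigma\Big(\sum_j\beta_jz_j+\sum_k\alpha_kx_k\Big)-\frac{c\rho_L}{\lambda}.
\tag{2.7}
$$

As in Zhang (2012), the prior is exchangeable and lies in the parameter set with probability one, so bounded $m$ needs no separate treatment. We do not approximate the posterior. Instead we use an exact identity between priors with $m$ and $m-1$ selected coordinates. It is a finite analogue of the Mecke formula (see Last and Penrose, 2017), combined with a Gaussian shift.

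## 3. Proofs

Write $\rho=\rho_L$, and let $\omega$ be the norm of a vector with $m$ ones and $n-m$ zeros. Since $\lambda\ge\lambda_0$, we have $n-m\ge n/2\ge m\vee\lambda^2$. Also $a_k^2=\lambda^2+b_k^2$ for $k\le m$.

A symmetric norm is nondecreasing in each absolute entry. By convexity, it does not decrease when nonnegative entries $(y,y')$ are replaced by $(y+y',0)$. It follows that
$$
\lambda\omega/2\le\rho\le L(v_\lambda)\le L(a_1+b_1,\dots,a_m+b_m,0,\dots,0)\le2\rho .
\tag{3.1}
$$
For the first inequality, note that every $v_\tau$ has $m$ entries of size at least $\lambda/2$. For the last, use $a_k+b_k\le(\tau+b_k)+(a_k-\tau)_+$.

Applying (2.6) with $S=\{1,\dots,m\}$, first to the indicator of $S$ and then to $v_{\tau_L}$, gives
$$
\sigma\le\omega\le2\rho/\lambda,\qquad \sigma\Big(\sum_j\beta_jb_j+\sum_k\alpha_ka_k\Big)\le\rho .
\tag{3.2}
$$

The first lemma supplies the upper bounds. Order statistic bounds of this kind are standard; see, for example, Bellec, Lecué and Tsybakov (2018).

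**Lemma 1.** *(i) For $l$ independent standard normal variables, the sum*
$$
\sum_{k\le l}\Big(|Z|_{(k)}-\sqrt{2\log(l/k)}-2\Big)_+
$$
*has $r$th moment at most $c_r$.*

*(ii) For $\theta\in\Theta_m$ and $\tau\ge0$, we have $L(s_{\tau+2}(X)-\theta)\le L(v_\tau)+\omega Q$, where $Q\ge0$ and $EQ^r\le c_r$.*

*(iii) $R_L(\Theta_m,s_\tau)=EL(\zeta_\tau)$, where*
$$
\zeta_\tau=\big(|Z_1-\tau|,\dots,|Z_m-\tau|,\ (|Z_{m+1}|-\tau)_+,\dots,(|Z_n|-\tau)_+\big).
$$

*Proof.* We have $P\{|Z_1|>y\}\le e^{-y^2/2}$ and $\binom lk\le(el/k)^k$. Hence the $k$th term in (i) exceeds $t\ge0$ with probability at most
$$
\exp\{k-k(2+t)^2/2\}\le e^{-k(1+2t)}.
$$
Its $L_r$ norm is at most $c_re^{-k/r}$, and Minkowski's inequality gives (i).

The error $s_\tau(X_i)-\theta_i$ is the point of $[Z_i-\tau,Z_i+\tau]$ nearest to $-\theta_i$. Its absolute value is at most $|Z_i|+\tau$, and equals $(|Z_i|-\tau)_+$ if $\theta_i=0$. Let $Q_1$ and $Q_2$ be the sums in (i) for an $m$-set containing the support of $\theta$ and for its complement. Ordering the errors in these two sets gives (ii) with $Q=4+Q_1+Q_2$.

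If $\theta_i\ge0$, the absolute error is at most $|Z_i-\tau|$, with equality for all large $\theta_i$. Sign symmetry and dominated convergence give (iii). $\square$

**Proof of Proposition 1.** Put $\eta=1/\lambda$ and $t=\sum_j\beta_jz_j+\sum_k\alpha_kx_k$.

*Reduction.* Let $\hat\theta=s_{\tau_L+2}(X)$. Given an estimator $\delta_0$, let $\delta=\delta_0$ if $L(\delta_0-\hat\theta)\le4\rho$, and $\delta=\hat\theta$ otherwise. When $L(\hat\theta-\theta)\le2\rho$, this change cannot increase the loss. When $L(\hat\theta-\theta)>2\rho$, Lemma 1(ii) gives $L(\hat\theta-\theta)\le2\omega Q$. Thus, for $\theta\in\Theta_m$,
$$
L(\delta-\theta)\le L(\delta_0-\theta)+2\omega Q,\qquad L(\delta-\theta)\le5\rho+\omega Q .
$$
Since $\omega\le2\eta\rho$, it suffices to consider estimators whose error $\xi=\delta(X)-\theta$ satisfies
$$
\sup_{\theta\in\Theta_m}E_\theta L^2(\xi)\le c\rho^2 .
\tag{3.3}
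$$

*The priors.* Let $\pi(x)=\sum_{k:x_k=x}\alpha_k$. Put $f(z)=\eta2^{-z}$ for each positive value $z$ taken by the $z_j$, and give the remaining mass to zero, so that $f(0)\ge1-\eta$.

For $l\in\{m-1,m\}$, define $P_l$ as follows. Choose $S$ uniformly among the subsets of size $l$. Set $\theta_i=0$ for $i\notin S$, and $\theta_i=A_i+B_i$ for $i\in S$, where $A_i\sim\pi$ and $B_i\sim f$. All these choices are independent of each other and of $Z$. Then $\theta\in\Theta_m\cap[0,H]^n$ almost surely.

Define the truncated likelihood ratios
$$
g_u(y)=e^{uy-u^2/2}I\{|y-u|\le D\}.
$$
They satisfy $g_0\le1$ and $g_u\le e^{(|u|+D)^2/2}$. Their common mean is
$$
Eg_u(Z_1)=\kappa:=P\{|Z_1|\le D\}\ge1-\eta^3 .
$$
Introduce the weights
$$
U_i^z=\frac{I\{B_i=z\}\,g_{-z}(Z_i)}{mf(z)},\qquad
V_i^x=\frac{g_x(X_i)}{n-m+1},\qquad V_i=\sum_k\alpha_kV_i^{x_k}.
$$
For every $z$ with $f(z)>0$ and every nonnegative or integrable $F$,
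$$
E_m\sum_{i\in S}U_i^z\,F(i,S\setminus\{i\},X)=E_{m-1}\sum_{i\notin S}V_i\,F(i,S,X).
\tag{3.4}
$$
Indeed, both sides are averages over pairs $(i,S')$ with $|S'|=m-1$ and $i\notin S'$, because $m\binom nm=(n-m+1)\binom n{m-1}$. Given the pair, the coordinates other than $i$ have the same law on both sides and are independent of coordinate $i$. With $\varphi$ the standard normal density, the weighted density of $X_i$ on the left is
$$
\sum_x\pi(x)g_{-z}(y-x-z)\varphi(y-x-z)=\sum_x\pi(x)g_x(y)\varphi(y).
$$
This is also its weighted density on the right, which proves (3.4).

*Size of the weights.* For $u\ge0$,
$$
(u+3D)^2/2\ge(u+D)^2/2+2u+4D^2 .
$$
Since $e^{-4D^2}=\eta^{24}$, the restrictions on $z_j$ and $x_k$ imply
$$
U_i^{z_j}\le2^{-z_j}\eta^2/j\quad(z_j\ge1),\qquad V_i^{x_k}\le2^{-x_k}\eta^2/k\quad(x_k\ge1).
\tag{3.5}
$$
At level zero, $U_i^0\le(1+2\eta)/m$ and $V_i^0\le1/(n-m+1)\le\eta^2$.

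Given $S$, each of $\sum_{i\in S}U_i^z$ under $P_m$ and $\sum_{i\notin S}V_i^x$ under $P_{m-1}$ is a sum of independent nonnegative terms. Each sum has mean $\kappa\le1$, so its variance is at most the upper bound for a single term. The same holds for $\Lambda=\sum_{i\notin S}V_i$ under $P_{m-1}$. Put
$$
Y_1=2\eta+\max_{j:z_j\ge1}\Big(\sum_{i\in S}U_i^{z_j}-1\Big)_+,\qquad
Y_2=\max_{k:x_k\ge1}\Big(\sum_{i\notin S}V_i^{x_k}-1\Big)_+,
$$
with empty maxima equal to zero. Summing the variances over distinct integer levels gives
$$
E_mY_1^2+E_{m-1}Y_2^2+E_{m-1}(\Lambda-1)^2\le c\eta^2 .
\tag{3.6}
$$

If $0\le w_i\le1/k$, then $\sum_iw_i|y_i|\le(1\vee\sum_iw_i)T_k(y)$. Let $M=\lceil\lambda\rceil$ and
$$
G(S,X)=\sum_k\alpha_kT_{k\vee M}\big(\delta(X)_{S^c}\big).
$$
Since $V_i^{x_k}\le1/(k\vee M)$ and $T_m\le T_j$, the bounds on the weights yield
$$
\sum_{i\in S}U_i^{z_j}|\xi_i|\le(1+Y_1)T_j(\xi_S),\qquad
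\sum_{i\notin S}V_i|\delta_i|\le(1+Y_2)G(S,X),
\tag{3.7}
$$
under $P_m$ and $P_{m-1}$ respectively.

*The Bayes risk.* We have $E_m\sum_{i\in S}U_i^z\theta_i=\kappa(z+\sum_k\alpha_kx_k)$. Apply (3.4) with $F=\delta_i(X)$ and average over $j$:
$$
\kappa t=\sum_j\beta_jE_m\sum_{i\in S}U_i^{z_j}(\theta_i-\delta_i)+E_{m-1}\sum_{i\notin S}V_i\delta_i .
$$
The left side does not depend on the estimator.

By (2.6), $\sigma\sum_j\beta_jT_j(\xi_S)\le L(\xi)$ under $P_m$. Under $P_{m-1}$ we have $\sigma G\le L(\xi)$: add to $S$ the index of a smallest absolute entry of $\xi_{S^c}$, which leaves $G$ unchanged, and apply (2.6). Now use (3.7) and $1+Y_2\le\Lambda+|\Lambda-1|+Y_2$. The Cauchy–Schwarz inequality with (3.3) and (3.6) gives
$$
\sigma\kappa t\le\sigma E_m\sum_j\beta_jT_j(\xi_S)+\sigma E_{m-1}(\Lambda G)+c\eta\rho .
\tag{3.8}
$$

A second application of (3.4), with $z=0$ and $F=G$, returns the middle term to $P_m$. Adding coordinate $i$ to $S^c$ increases $T_{k\vee M}$ by at most $|\delta_i|/M$. Hence
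$$
\begin{aligned}
E_{m-1}(\Lambda G)&=E_m\sum_{i\in S}U_i^0\,G(S\setminus\{i\},X)\\
&\le(1+2\eta)E_m\Big\{\sum_k\alpha_kT_k(\xi_{S^c})+\frac1{Mm}\sum_{i\in S}|\delta_i|\Big\}.
\end{aligned}
$$
Moreover $EB_i\le2\eta$, so (2.6), (3.2) and (3.3) give
$$
\frac\sigma mE_m\sum_{i\in S}|\delta_i|\le E_mL(\xi)+\sigma t+2\eta\sigma\le c\rho .
$$
Insert these bounds into (3.8) and apply (2.6). Using $\sigma t\le\rho$ and $1-\kappa\le\eta^3$, we obtain $\sigma t\le E_mL(\xi)+c\eta\rho$. This proves (2.7). $\square$

The next lemma obtains the weights in (2.6) from the optimality of $\tau_L$.

**Lemma 2.** *For every symmetric norm there are $\sigma,\beta,\alpha$ satisfying (2.6) and*
$$
\rho\le\sigma\Big(\sum_j\beta_jb_j+\sum_k\alpha_ka_k+3\Big).
$$

*Proof.* Let $W$ be the nonnegative part of the dual unit ball. Then $L(y_+)=\max_{w\in W}\langle w,y\rangle$, a convex, nondecreasing and permutation invariant function of $y$. For all real $\tau$, let
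$$
J(\tau)=\max_{(u,u')\in W}\Big\{\sum_{j\le m}u_j(b_j+\tau)+\sum_{k\le n-m}u'_k(a_k-\tau)\Big\}.
$$
For $\tau\ge0$ this equals $L(v_\tau)$. For $\tau<0$ and $j\le m$, the pair $(b_j,a_j)$ is a convex combination of $(b_j+\tau,a_j-\tau)$ and its transposition, because $b_j\le a_j$. Also $a_k\le a_k-\tau$ for $k>m$. Thus $J(0)\le J(\tau)$ for $\tau<0$, and $\tau_L$ minimizes $J$ over $\mathbb R$.

The one-sided derivatives of $J$ at $\tau_L$ are the extreme values of $\sum u_j-\sum u'_k$ over the compact convex set of maximizers. Some maximizer therefore satisfies
$$
\sum_ju_j=\sum_ku'_k=:\sigma,\qquad \rho=\sum_ju_jb_j+\sum_ku'_ka_k .
$$
Here $\sigma>0$ because $\rho>0$. Arrange each of $u$ and $u'$ in nonincreasing order. This keeps $(u,u')$ in $W$ and cannot decrease $\sum u_jb_j+\sum u'_ka_k$. With $u_{m+1}=u'_{n-m+1}=0$, set
$$
\beta_j=j(u_j-u_{j+1})/\sigma,\qquad \alpha_k=k(u'_k-u'_{k+1})/\sigma .
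$$
Summation by parts shows that these are probability vectors, that (2.6) holds, and that
$$
\rho\le\sigma\Big\{\sum_j\beta_jT_j(b)+\sum_k\alpha_kT_k(a)\Big\}.
$$
Finally, $T_k(a)^2\le a_k^2+(2/k)\log(k^k/k!)\le a_k^2+2$, and likewise $T_j(b)^2\le b_j^2+2$. $\square$

**Proof of Theorem 1.** The upper bounds follow from Jensen's inequality, Lemma 1(ii) and (3.1). For the lower bound, apply Proposition 1 with the weights of Lemma 2 and the largest permitted $z_j$ and $x_k$. This gives
$$
\mathscr R_L(\Theta_m)\ge\rho-(6D+5)\sigma-c\rho/\lambda,
$$
and (2.2) follows from $\sigma\le2\rho/\lambda$.

For the last assertion take $L=\|\cdot\|_1$, so that $\rho\ge\sum_{k\le m}(a_k+b_k)\ge m\lambda$. Consider hard thresholding at $\lambda+1$. The zero coordinates contribute at most $2n\varphi(\lambda+1)\le m$ to its risk. Each other coordinate contributes at most
$$
1+\sup_{y\ge0}y\,\Phi(\lambda+1-y),
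$$
where $\Phi$ is the standard normal distribution function. Put $d=\sqrt{\log\lambda}$. Splitting at $y=\lambda+1-d$ bounds the supremum by
$$
(\lambda+1-d)\vee\{(\lambda+1)\Phi(d)+1\}.
$$
Since $\lambda\Phi(-d)/d\to\infty$, we obtain $\mathscr R_1(\Theta_m)\le m\{\lambda-\sqrt{\log\lambda}+O(1)\}$. $\square$

**Proof of Theorem 2.** If $\delta$ has infinite maximum risk in one norm, it does in all, and there is nothing to prove. Otherwise consider the convex set $\mathcal L$ of symmetric norms with $R_L(\Theta_m,\delta)\le1$.

By Lemma 1(iii), $R_L(\Theta_m,s_\tau)=EL(\zeta_\tau)$ is linear in $L$. It is continuous and convex in $\tau$, and tends to infinity with $\tau$. By Theorem 1, with $\epsilon=c\sqrt{\log\lambda}/\lambda$, the set
$$
I_L=\{\tau\ge0:EL(\zeta_\tau)\le1+\epsilon\}
$$
is a nonempty compact interval for each $L\in\mathcal L$.

Suppose that $I_{L_0}$ and $I_{L_1}$ are disjoint, and let $L_t=(1-t)L_0+tL_1$. Linearity gives $I_{L_t}\subset I_{L_0}\cup I_{L_1}$, so the interval $I_{L_t}$ meets exactly one of them. For $i=0,1$, the set of $t$ for which it meets $I_{L_i}$ is nonempty, and it is closed by compactness. This contradicts the connectedness of $[0,1]$.

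The compact intervals $I_L$ therefore intersect pairwise, and hence have a common point $\tau$. Rescaling each norm so that $R_L(\Theta_m,\delta)=1$ gives (2.3). $\square$

**Proof of Corollary 1.** Lemma 1(ii) and (3.1) give $R_L(\Theta_m,s_{\lambda+2})\le(2+c/\lambda)\rho_L$. With Theorem 1, this proves the upper bound in (i).

Now suppose that $R_2(\Theta_m,\delta)=O(\lambda\sqrt m)$. By (3.1), this holds whenever the ratios in (i) are bounded. Let $\tau$ be given by Theorem 2. Since $\|\zeta_\tau\|_2$ is a 1-Lipschitz function of $Z$, its variance is at most one. Therefore
$$
(n-m)P\{|Z_1|>\tau+1\}\le E\|\zeta_\tau\|_2^2=O(m\lambda^2),
$$
which forces $\tau\ge\lambda-O(1)$.

We have $ET_m(\zeta_\tau)\ge\tau$, whereas
$$
\rho_{T_m}\le T_m(v_{\lambda/2})\le\lambda/2+2T_m(b)\le\lambda/2+3 .
$$
Together with (2.3), this proves (i). Part (ii) follows from (2.3) and
$$
E\|\zeta_\tau\|_\infty\ge\tau+E\max_{i\le m}(-Z_i)\ge\lambda+\sqrt{2\log m}-O(1).\qquad\square
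$$

The last lemma reduces an $\ell_q$ norm with large $q$ to a single rank.

**Lemma 3.** *Let $1\le q<\infty$, and let $h$ be continuous, concave and nondecreasing on $[0,\log l]$. Put $y_k=\{h(\log(l/k))\}_+$ for $k=1,\dots,l$. If $y_k\le\psi k^{-1/q}$ for all $k\le1\vee(l/2)$, then $\|y\|_q^q\le cq\,\psi^q$.*

*Proof.* Let $B$ be the maximum of $le^{-t}\{h(t)\}_+^q$ on $[0,\log l]$, attained at $t_0$. Every $u\in[1,l]$ satisfies $k\le u\le3k$ for some integer $k\le1\vee(l/2)$, so $B\le3\psi^q$.

We may assume $B>0$. Then $h(t)\le h(t_0)e^{(t-t_0)/q}$, with equality at $t_0$. Concavity improves this to $h(t)\le h(t_0)\{1+(t-t_0)/q\}$. Hence, by Stirling's formula,
$$
\begin{aligned}
\|y\|_q^q&\le y_1^q+\int_0^{\log l}le^{-t}\{h(t)\}_+^q\,dt\\
&\le B+B\int_{-q}^\infty(1+t/q)^qe^{-t}\,dt\\
&=B\{1+e^qq^{-q}\Gamma(q+1)\}\le cq\,\psi^q .\qquad\square
\end{aligned}
$$

**Proof of Theorem 3.** We pass to subsequences when splitting into cases. Expressions such as $(cq)^{1/q}$ equal one at $q=\infty$, where Lemma 3 is not needed.

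Since $T_j(y)\le j^{-1/q}\|y\|_q$, condition (2.6) holds for point masses at $j$ and $k$, with
$$
\sigma=\sigma_{jk}=(j^{-1/q}+k^{-1/q})^{-1}.
$$

(i) Let $\psi=\psi_q(m,\infty)$. By (3.2), $\psi\le\rho$. By Theorem 1, it remains to prove $\rho\le(1+o(1))\psi$.

If $q=o(\lambda^2)$, then (3.1) gives
$$
\rho\le m^{1/q}\lambda+2\|b\|_q\le m^{1/q}(\lambda+c\sqrt q).
$$
The choice $j=m$, $k=\lceil me^{\lambda\sqrt q}\rceil$ gives $\psi\ge(1-o(1))m^{1/q}\lambda$. This covers, in particular, bounded $q$.

If $q\to\infty$, let $\tau=\min_j(\psi j^{-1/q}-b_j)$. Taking $k=j$ in (2.4) shows that $\tau\ge0$. Also by (2.4),
$$
\tau+b_j\le\psi j^{-1/q}\quad(j\le m),\qquad a_k-\tau\le\psi k^{-1/q}\quad(k\le n/2).
$$
Lemma 3 with $h(t)=\sqrt{2t}\pm\tau$ yields $\rho\le(cq)^{1/q}\psi\approx\psi$.

(ii) Let $\psi=\psi_q(m,\mu)$. Eventually $C^{-p}/2\le n/m\le\lambda_C^pC^{-p}$, so $\lambda\approx\lambda_C$. Taking $j=k=m$ gives $\psi\ge(\mu\wedge\lambda)m^{1/q}/2$. Since $\Theta_{p,C}\subset\Theta^*_{p,C}$, we need an upper bound for the weak ball and a lower bound for the strong ball.

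Fix an integer $d\ge1$. For $\theta\in\Theta^*_{p,C}$, let $\theta'$ retain the $dm$ entries of largest absolute value. For $q\ge2p$,
$$
\|\theta-\theta'\|_q\le\mu(dm)^{1/q-1/p}\le(2+o(1))d^{-1/p}\psi .
$$
For soft thresholding and for (2.5), the map $x\mapsto\delta(x)-x$ is 1-Lipschitz. Consequently
$$
\|\delta(\theta+Z)-\theta\|_q\le\|\delta(\theta'+Z)-\theta'\|_q+(2+o(1))d^{-1/p}\psi .
\tag{3.9}
$$
For the upper bound it thus suffices to bound the risk at $\theta'$ by $(1+o(1))\psi$ for each fixed $d$.

*Case 1: $m\to\infty$.* Eventually $\mu\ge\lambda+2b_1\ge a_1+b_1$, so $\psi=\psi_q(m,\infty)$. Replacing $j$ by $j\wedge m$ in (2.4) gives
$$
\psi_q(dm,\infty)\le d^{1/q}\big(\psi+m^{1/q}\sqrt{2\log d}\big)\approx\psi .
$$
The upper bound follows from Theorem 1, part (i) and (3.9).

For the lower bound, let $(j,k)$ attain $\psi$. We may assume $j\le k$. Otherwise we can interchange them, since $a_i-b_i=\lambda^2/(a_i+b_i)$ increases with $i\le m$. Then
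$$
b_j+a_k\le u:=\lambda+2b_j\le\mu,\qquad \sigma_{jk}u\le m^{1/q}\lambda+2\psi\le4\psi .
$$
Put $m'=m\wedge\lfloor(\mu/u)^p\rfloor$ and $j'=j\wedge m'$. Then $\Theta_{m'}\cap[0,u]^n\subset\Theta_{p,C}$ and $m/m'=O((1+b_j)^p)$. Hence $\Delta=\sqrt{2\log(m/m')}=o(u)$, and
$$
b_j-\Delta\le\sqrt{2\log(m'/j')}\le b_j .
$$
If $j>m'$, then $b_j<\Delta$, which forces $b_j=O(1)$ and $j/j'=O(1)$. In either case $\sigma_{j'k}\approx\sigma_{jk}$.

Apply Proposition 1 at sparsity $m'$, with point masses at $j'$ and $k$. Take $z_{j'}$ and $x_k$ as large as permitted, and all other levels zero. Then $H\le u$, and $D=o(u)$ because $\sqrt{2\log(n/m')}\le\lambda+\Delta$. The remainder in (2.7) is $o(\psi)$ by Theorem 1, since $\mathscr R_q(\Theta_{m'})\le\mathscr R_q(\Theta_m)\approx\psi$. Thus
$$
\mathscr R_q(\Theta_{p,C})\ge\sigma_{j'k}\{b_j+a_k-o(u)\}-o(\psi)=(1-o(1))\psi .
$$

*Case 2: $m$ is bounded.* Here $\bar\psi\le\psi\le m^{1/q}(\bar\psi+b_1)$ and $\mu\ge\bar\psi\ge(\mu\wedge a_1)/2\to\infty$. Hence $\psi\approx\bar\psi$.

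Apply (2.5) to $\theta'+Z$. Since $|\theta'_i|\le\mu$, each of the $dm$ retained coordinates has error at most $\bar\psi+2+|Z_i|$. Among the other coordinates, the $k$th largest error is at most
$$
\{(\mu\wedge a_k)-\bar\psi\}_++(|Z|_{(k)}-a_k-2)_+ .
$$
The first term is at most $\bar\psi k^{-1/q}$ for $k\le n/2$. Apply Lemma 3 with $h(t)=(\mu\wedge\sqrt{2t})-\bar\psi$ to the first term, and Lemma 1(i) to the second. The risk at $\theta'$ is then at most
$$
(dm+cq)^{1/q}\bar\psi+O(dm)\approx\bar\psi .
$$

For the lower bound, apply Proposition 1 at sparsity one, where $\lambda$ becomes $a_1$, $\rho\le a_1$ and $D=\sqrt{6\log a_1}$. Take $x_k=\lfloor\mu\wedge(a_k-3D)_+\rfloor$ and all other levels zero. For every $k\le n/2$ this gives
$$
\mathscr R_q(\Theta_{p,C})\ge\frac{\mu\wedge(a_k-3D)}{1+k^{-1/q}}-O(1).
$$
If $\mu/D\to\infty$, choose the $k$ attaining $\bar\psi$. If $\mu=O(D)$, choose the largest $k$ with $a_k\ge\mu+3D$. In the latter case $\log k\approx\log n$, so $k^{-1/q}-n^{-1/q}\to0$ uniformly in $q$, while $\bar\psi\le\mu/(1+n^{-1/q})$. In both cases the lower bound is at least $(1-o(1))\bar\psi$. $\square$

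## References

Abramovich, F., Benjamini, Y., Donoho, D.L. and Johnstone, I.M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* **34** 584–653.

Bellec, P.C., Lecué, G. and Tsybakov, A.B. (2018). Slope meets Lasso: Improved oracle bounds and optimality. *Ann. Statist.* **46** 3603–3642.

Butucea, C., Ndaoud, M., Stepanova, N.A. and Tsybakov, A.B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46** 1837–1875.

Donoho, D.L. and Johnstone, I.M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99** 277–303.

Donoho, D.L., Johnstone, I.M., Hoch, J.C. and Stern, A.S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B* **54** 41–81.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: Asymptopia? *J. Roy. Statist. Soc. Ser. B* **57** 301–369.

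Guo, Y., Weng, H. and Maleki, A. (2022). Signal-to-noise ratio aware minimaxity and higher-order asymptotics. arXiv:2211.05954.

Jiang, W. and Zhang, C.-H. (2013). Adaptive threshold estimation by FDR. arXiv:1312.7840.

Johnstone, I.M. (1994). Minimax Bayes, asymptotic minimax and sparse wavelet priors. In *Statistical Decision Theory and Related Topics V* (S. Gupta and J. Berger, eds.) 303–326. Springer, New York.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge Univ. Press.

Ma, Z. and Wu, Y. (2015). Volume ratio, sparsity, and minimaxity under unitarily invariant norms. *IEEE Trans. Inform. Theory* **61** 6939–6956.

Neykov, M. (2026). Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* **44** 1038–1068.

Zhang, C.-H. (2012). Minimax $\ell_q$ risk in $\ell_p$ balls. In *Contemporary Developments in Bayesian Analysis and Statistical Decision Theory: A Festschrift for William E. Strawderman*. IMS Collections **8** 78–89.
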